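# A two-thirds law for the thermodynamic cost of local repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

A memory exposed to persistent noise must dissipate free energy to keep its contents. For classical bits with independent symmetric noise and single-bit repair of bounded speed, Tanabe recently found the least dissipation at each information density, using repair rules that inspect an unbounded number of bits. Here we determine, up to constant factors, the cost of bounding that number when every internal variable is one of the noisy bits. If the rules read $\Delta$ other bits on average, then at every fixed positive density below capacity the minimum entropy production rate per bit exceeds the unrestricted value by $\Theta(\Delta^{-2/3})$ for large $\Delta$. The lower bound covers all encodings, wirings and time-dependent rules. The upper bound is attained on a line, with a range independent of the memory size $M$, for storage times $\exp(M^\alpha)$ with any $\alpha<1$. It uses a message-independent periodic schedule whose generation is not charged. Interaction range $L$ in $D$ dimensions therefore costs $\Theta(L^{-2D/3})$. The construction beats the square-root scale of finite-length coding by squeezing the fluctuations of its own error count. Finite fan-in also strictly lowers the storage capacity.

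---

A mechanism that repairs a bit must first find out whether the bit is wrong, and in a physical device it can consult only a limited part of the memory. Tanabe [1] obtained the exact capacity and minimum entropy production of a continuously repaired memory without this restriction. The rules attaining those limits decode the whole register, or blocks whose length grows with the size of the memory and the storage time. That work left open whether fixed-range or finite-degree dynamics can approach the same frontier, and what changes when the decoder is itself built from noisy, dissipating parts.

Earlier results address parts of these questions. The cost of sustaining a prescribed distribution has been studied in general [2] and under locality constraints [3], but a memory is free to choose its distribution. Sparse-graph codes store information at positive density with unreliable components [4–6]. Hierarchical constructions give reliable storage on a line [7], also at positive density [8], and concatenation of codes with increasing rates [9] has produced a constant-rate quantum memory on a line [10]. None of these constructions identifies a minimum dissipation. Converse bounds for sparse parity checks and locally recoverable codes give gaps to capacity that are exponentially small in the degree [11,12]. The familiar square-root penalty concerns codes of finite total length [13]. Neither applies to an arbitrarily large network that can relay information and compute with its own bits.

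We show that local dynamics approaches the frontier but never reaches it, and we find the exponent of the gap. The exponent is $2/3$, and it is the same for the best arbitrary wiring as for a one-dimensional chain.

## Physical model and wiring budget

We use the model of ref. [1]. A uniform $K$-bit message $X$ is encoded in the initial state of $M$ bits $S=(S_1,\ldots,S_M)$. Noise flips each bit at rate $\lambda>0$. A separate repair channel flips bit $i$ at rate $u_i(s,t)\in[0,r]$, given by the same function for all messages. We write $\Sigma$ for the channel-resolved entropy production during a storage interval of length $\tau$, in units of $k_{\rm B}$. Preparation and readout are not charged, and the readout may depend on the time at which it is made.

Let $h$ be the binary entropy in nats and $h_2=h/\ln2$. Fix $0<\rho=r/\lambda<\infty$ and put $q_*=1/(2+\rho)$. With unrestricted rules the capacity is $R_*=1-h_2(q_*)$. At density $0<R<R_*$, the least value of $\Sigma/(\lambda M\tau)$ for large, long-lived memories is [1]

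$$\Psi_\rho(R)=\psi(q_R),\qquad \psi(q)=(1-2q)\ln\frac{\rho(1-q)}{(\rho+2)q-1},\tag{1}$$

where $q_R\in(q_*,1/2)$ solves $h_2(q_R)=1-R$.

We add two requirements. First, the device has no state variables other than $S$. Any register or relay used for decoding is made of the same noisy bits and counts towards both $M$ and $\Sigma$. Without this requirement, a noiseless copy beside each bit would make locality trivial.

Second, $u_i(s,t)$ depends on $s$ only through $s_i$ and the bits in a set $N_i(t)$ not containing $i$. The memory has *mean fan-in at most* $\Delta$ if

$$\sum_i|N_i(t)|\le\Delta M\quad\text{for all }t.\tag{2}$$

Only the total number of wires is restricted. A bit may be read by arbitrarily many others, and the wiring may change with time.

Consider sequences of memories obeying (2) with $M\to\infty$, $K/M\to R$, $\lambda\tau\to\infty$ and decoding error tending to zero uniformly over the interval. The fan-in is held fixed in this limit. Let $\Psi_{\rho,\Delta}(R)$ be the infimum of $\liminf\Sigma/(\lambda M\tau)$ over these sequences, or $+\infty$ if there are none. Let $R_{*,\Delta}$ be the supremum of the densities for which such a sequence exists.

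## Dissipation required by limited fan-in

**Theorem 1.** *Fix $\rho$ and $0<R<R_*$. There are $c,C>0$, depending only on $\rho$ and $R$, with the following property. Every memory of mean fan-in at most $\Delta$, where $\Delta\ge1$, for which the time average of $I(X;S_t)$ is at least $MR\ln2$ obeys*

$$\frac{\Sigma}{\lambda M\tau}\ge\Psi_\rho(R)+c\,\Delta^{-2/3}-\frac{C}{\lambda\tau}.\tag{3}$$

*Moreover, $\Psi_{\rho,\Delta}(R)\ge\Psi_\rho(R)+c\,\Delta^{-2/3}$.*

Thus no network of noisy bits, however large or deep, can make up for a bounded fan-in.

The proof examines a memory whose excess dissipation is a small number $\eta$. Such a memory must have three properties, each up to an error of order $\eta$ per bit. Its state, averaged over messages, has nearly maximal entropy. Given the message, each bit is biased nearly as it would be under independent errors of probability $q_R$. Finally, because repair cannot be concentrated into rare fast bursts, each local rule almost always pushes its bit in the right direction.

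These properties conflict. Suppose that we switch off repair and let noise act for a time $\epsilon$. The second property implies that a typical rule, seeing only $\Delta$ bits, cannot notice the change until $\epsilon$ is of order $1/(\sqrt\Delta+\Delta\sqrt\eta)$. Until then the rules still predict their bits, so the entropy keeps rising at an extensive rate. The first property leaves room for a rise of only $O(\eta)$ per bit. Hence

$$\eta\left(\sqrt\Delta+\Delta\sqrt\eta\right)\ge c,\tag{4}$$

which gives the exponent in (3). The Methods make each step precise.

## Attainability with squeezed errors

Arrange the bits in a chain of blocks of length $m$. We call the memory an *$m$-chain* if each repair rate depends only on the bit's own block and the three nearest blocks on either side. Its fan-in is below $7m$.

**Theorem 2.** *Fix $\rho$, $0<R<R_*$ and $0<\alpha<1$. There are $c,C>0$ such that, for every sufficiently large $m$, there is a sequence of $m$-chains with $M\to\infty$, $K/M\to R$ and $\lambda\tau=\exp(M^\alpha)$ satisfying*

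$$\frac{\Sigma}{\lambda M\tau}\le\Psi_\rho(R)+C\,m^{-2/3}.\tag{5}$$

*The probability that the readout is wrong at any time in the interval tends to zero. The rates follow a periodic schedule that depends on position and on $M$, but not on the message. If instead $\tau$ is fixed with $m^{2/3}\le\lambda\tau\le\exp(cm^{1/3})$, the same conclusions hold with time-independent rates and readout.*

Taking $m=\lfloor\Delta/7\rfloor$ in Theorem 2 matches Theorem 1:

$$\boxed{\ \Psi_{\rho,\Delta}(R)=\Psi_\rho(R)+\Theta\!\left(\Delta^{-2/3}\right)\quad(\Delta\to\infty).\ }\tag{6}$$

The spatially local problem follows. Suppose the bits occupy distinct sites of $\mathbb Z^D$ and the rules have range $L$ in the maximum norm. Then the fan-in is at most $(2L+1)^D$. Conversely, cubes of side $\lfloor L/4\rfloor$ placed along a path realize an $m$-chain with $m=\lfloor L/4\rfloor^D$. With time-dependent rules allowed, the least excess dissipation is therefore $\Theta(L^{-2D/3})$ in every fixed dimension.

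The construction departs from the independent errors used in ref. [1]. If the number of errors in a block fluctuates by $w$, the code must give up a fraction of order $w/m$ of the block as a safety margin. Independent errors have $w\sim\sqrt m$. A memory below capacity can narrow this distribution by strengthening its bias when errors are numerous and weakening it when they are few. The required modulation has size $1/w$, and its first-order cost nearly averages out. The total excess is of order

$$\frac wm+\frac1{w^2},\tag{7}$$

which is smallest at $w\sim m^{1/3}$.

## Reliability at fixed interaction range

A block of fixed length eventually fails. Its contents must then be recovered from distant blocks, although no rule may read them, and the recovery must cost no more than $m^{-2/3}$ in density and dissipation.

We leave a small fraction of the blocks unused. A spare block can be driven towards a codeword computed from its neighbours. This one operation moves data along the chain and applies logic gates, while almost all blocks stay in their stationary state of low dissipation. On the resulting slow computer we run a hierarchical error-correcting simulation in the tradition of refs. [7–10]. The version proved in the Methods loses only $O(1/m)$ in density over all levels together.

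## Consequences for storage capacity

**Theorem 3.** *For fixed $\rho$ there are $c,C>0$ such that, for all sufficiently large $\Delta$,*

$$c\,\Delta^{-2/3}\le R_*-R_{*,\Delta}\le C\sqrt{\frac{\ln\Delta}{\Delta}}.\tag{8}$$

*The upper bound is achieved by periodically driven chains.*

Finite-range repair on a line therefore approaches the full capacity $R_*$ as the range grows, while no fixed fan-in attains it at any dissipation. The two bounds in (8) do not match. At capacity, repair already runs at full strength, and our squeezing construction is unavailable.

## Physical scope and open questions

Equation (6) adds connectivity to the resources of size, repair speed and entropy production. Coming within $\eta$ of the frontier takes $\Theta(\eta^{-3/2})$ wires per bit. Long wires, expander graphs and shared hubs can improve only the constant relative to a line.

Two idealizations remain in the upper bound. A rate may be any function of its inputs, and the schedule is supplied externally, as the model of ref. [1] permits. The lower bound holds even when both are granted. For time-independent finite-range rules, we have attained the law only in the window of storage times stated in Theorem 2. Extending this to unbounded times, perhaps by the self-simulation of ref. [8], is open. So are the sharp constant in (6) and the true exponent in (8).

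## Methods

### Conventions and entropy balance

We set $\lambda=1$ and write $s^i$ for $s$ with bit $i$ flipped. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$ and $R$ and may change between occurrences.

For $t>0$, noise gives full support to the law of $S$ conditional on each message. Fix a bit $i$ and condition on $(X,S_{-i})$. Let $q\le1/2$ be the probability of the less likely value, and put

$$x=\ln\frac{1-q}{q},\qquad d=\ln2-h(q),\qquad\phi=(1-2q)x.$$

Let $F_+\le\rho q$ be the conditional repair flux towards the more likely value, $F_-$ the opposite flux, and $j=F_+-F_-$. We attach a subscript $i$ when needed. The master equation gives

$$\frac{{\rm d}}{{\rm d}t}H(S|X)=\sum_i\mathbb E[\phi_i-j_ix_i],\qquad\sigma_X=\sum_i\mathbb E\Big[\phi_i+j_i\ln\frac{F_{+,i}}{F_{-,i}}\Big],\tag{9}$$

where $\sigma_X$ is the entropy production rate conditional on the message. The entropy delivered to the environment is linear in the distribution, so

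$$\Sigma=\int_0^\tau\sigma_X\,{\rm d}t+I(X;S_\tau)-I(X;S_0).\tag{10}$$

### Stability of the unrestricted converse

Put $G(y)=\max_{0\le v<1}[yv+v\ln(1-v)]$, which is positive for $y>0$. We use four one-variable facts proved in the Methods of ref. [1].

1. ${\rm d}\phi/{\rm d}d=2+2\sinh(x)/x$.
2. Both $qx$ and $qG(\theta x)$, for $\theta\ge0$, are concave functions of $d$.
3. For $0<R<R_*$ there is $\theta>0$ such that $f(d)=(1+\theta)\phi-\rho qG(\theta x)$ has value $\Psi_\rho(R)$ and slope $\beta>0$ at $d=R\ln2$.
4. The function $f_*(d)=\phi-\rho qx$ has value zero and slope $2+\rho$ at $d=R_*\ln2$.

**Lemma 1.** *For all admissible $q,F_+,F_-$,*

$$\phi+j\ln\frac{F_+}{F_-}+\theta(\phi-jx)\ge\Psi_\rho(R)+\beta(d-R\ln2)+c\big[(q-q_R)^2+\mathbf 1_{j\le0}\big],\tag{11}$$

$$\phi-jx\ge(2+\rho)(d-R_*\ln2)+c\big[(q-q_*)^2+\mathbf 1_{j\le0}\big].\tag{12}$$

*In (12), $c$ depends only on $\rho$.*

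*Proof.* For $j>0$, the bound $F_+\le\rho q$ gives $j\ln(F_+/F_-)\ge-j\ln(1-j/(\rho q))$. The left side of (11) is then at least $f(d)$. For $j\le0$ it is at least $(1+\theta)\phi=f(d)+\rho qG(\theta x)$.

By facts 1 and 2, $f-\phi$ is convex. Hence $f$ exceeds its tangent at $R\ln2$ by at least as much as $\phi$ exceeds its own tangent there. By fact 1, this excess is at least $c(q-q_R)^2$ near $q_R$, and is bounded below by a positive constant outside any neighbourhood of $q_R$. Inside a small neighbourhood, $\rho qG(\theta x)$ is bounded below. This proves (11). For (12), argue in the same way with $f_*$ and $\rho qx$, using $j\le\rho q$. ∎

### Response to additional noise

The next estimate uses the discrete integration by parts familiar from Stein's method [14].

**Lemma 2.** *Let $\mu$ have full support on $\{0,1\}^n$ and let $0<q<1/2$. Put $P_l=\mu(e_l=1\mid e_{-l})$ and $\delta=\sum_l\mathbb E|P_l-q|$. If $\mu_\epsilon$ is the law after each bit has flipped at unit rate for time $\epsilon$, then*

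$$\|\mu_\epsilon-\mu\|_1\le\frac{\epsilon\,(2\delta+\sqrt n/2)}{q(1-q)}.$$

*Proof.* Write

$$\mu(e^l)-\mu(e)=\mu(e)\frac{(1-2q)(e_l-q)}{q(1-q)}+Z_l(e).$$

Direct calculation gives $Z_l(e)=\mu(e_{-l})(P_l-q)/(1-q)$ if $e_l=0$, and $Z_l(e)=\mu(e_{-l})(q-P_l)/q$ if $e_l=1$. Thus $\sum_{l,e}|Z_l(e)|=\delta/(q(1-q))$. With $Y=\sum_l(e_l-q)$, summing over $l$ yields

$$\|\dot\mu_0\|_1\le\frac{\mathbb E|Y|+\delta}{q(1-q)}.$$

Let $\chi(y)$ be $y/\sqrt n$ clipped to $[-1,1]$, so that $|y|\le y\chi(y)+\sqrt n/4$. Conditioning on $e_{-l}$ shows that $\mathbb E[(e_l-P_l)\chi(Y)]\le1/(4\sqrt n)$. Hence $\mathbb E[Y\chi(Y)]\le\delta+\sqrt n/4$ and $\mathbb E|Y|\le\delta+\sqrt n/2$. Finally, $\dot\mu_\epsilon$ is obtained from $\dot\mu_0$ by a stochastic matrix, so its norm is no larger. Integration completes the proof. ∎

### Entropy left unused by local rules

Define the nonnegative quantities

$$\mathcal U=M\ln2-H(S),\qquad\mathcal T=H(S|X)-\sum_iH(S_i|S_{-i},X).$$

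The second is Han's dual total correlation [15], conditioned on $X$. They satisfy

$$\sum_i\mathbb E\,d_i=I(X;S)+\mathcal U+\mathcal T.\tag{13}$$

The converse of ref. [1] discards both terms. The following lemma, which involves no repair dynamics, shows why they matter here. Its last step integrates entropy along a family of noisier channels, as in the area theorem of coding theory [16].

**Lemma 3.** *Suppose that $S$ has full support given each value of $X$. Let $\hat s_i\in\{0,1\}$ be a function of $S_{N_i}$, where $i\notin N_i$, $\sum_i|N_i|\le\Delta M$ and $\Delta\ge1$. Let $b_i$ be the probability that $\hat s_i$ is the strictly less likely value of $S_i$ given $(X,S_{-i})$. For $0<q_0<1/2$, put*

$$\eta=\frac1M\Big[\mathcal U+\mathcal T+\sum_i\big(\mathbb E(q_i-q_0)^2+b_i\big)\Big].$$

*Then $\eta\ge c\,\Delta^{-2/3}$, where $c>0$ depends only on $q_0$.*

*Proof.* All constants in this proof depend only on $q_0$. We may assume that $\eta$ is below a small constant.

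*Selecting regular bits.* Let $A$ be a uniformly random subset of the bits. For $l\in A$, put

$$I_l=H(S_l|S_{A^c},X)-H(S_l|S_{-l},X).$$

We claim that $\mathbb E_A\sum_{l\in A}I_l\le\mathcal T$. Order the bits by independent uniform labels in $[0,1]$. The chain rule writes $\mathcal T$ as the sum over $l$ of the nonnegative terms $H(S_l|\text{earlier bits},X)-H(S_l|S_{-l},X)$. With probability $1/2$, the label of $l$ is below $1/2$. The earlier bits then lie in the set of other bits with labels below $1/2$, which is distributed as $A^c$ given $l\in A$. Since conditioning reduces entropy, the mean of the $l$th term is at least $\mathbb E_A[\mathbf 1_{l\in A}I_l]$. This proves the claim.

Put $\eta_l=I_l+\mathbb E(q_l-q_0)^2+b_l$ and

$$A'=\{l\in A:\ \eta_l\le8\eta,\ |N_l|\le8\Delta\}.$$

Markov's inequality gives $\mathbb E_A|A'|\ge M/2-M/8-M/8$. Fix $A$ with $|A'|\ge M/4$.

*Fixing reference values.* For $l\in A'$, let $P_l$ and $\bar P_l$ be the probabilities that $S_l=1$ given $(X,S_{-l})$ and given $(X,S_{A^c})$, respectively. Pinsker's inequality gives $\mathbb E(P_l-\bar P_l)^2\le I_l/2$. Let $p_l$ be a point of $\{q_0,1-q_0\}$ nearest to $\bar P_l$. Then $|P_l-p_l|\le2|P_l-\bar P_l|+|q_l-q_0|$, so

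$$\mathbb E|P_l-p_l|\le(\sqrt2+1)\sqrt{8\eta}\le7\sqrt\eta.\tag{14}$$

The values $p_l$ depend only on $(X,S_{A^c})$.

*Adding noise.* Obtain $S^{(\epsilon)}$ from $S$ by flipping the bits of $A'$, and no others, at unit rate for time $\epsilon$. For $i\in A'$, define the advantage of the local guess by

$$g_i(\epsilon)=2\Pr\big(S^{(\epsilon)}_i=\hat s_i(S^{(\epsilon)})\big)-1.$$

For small $\eta$ we have $g_i(0)\ge\mathbb E(1-2q_i)-2b_i\ge(1-2q_0)/2$.

The only perturbed bits on which this event depends are those of $V=(\{i\}\cup N_i)\cap A'$, and $|V|\le9\Delta$. Condition on $(X,S_{V^c})$, which fixes every $p_l$, and complement the bits of $V$ with $p_l=1-q_0$. Apply Lemma 2 to the resulting law on $V$ and average using (14). This gives

$$|g_i(\epsilon)-g_i(0)|\le C\epsilon\big(\sqrt\Delta+\Delta\sqrt\eta\big).$$

Hence $g_i(\epsilon)\ge(1-2q_0)/4$ for all $i\in A'$ and all $\epsilon\le\epsilon_0=c/(\sqrt\Delta+\Delta\sqrt\eta)$.

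*Integrating the entropy.* Put $v_i=|2\Pr(S_i^{(\epsilon)}=1\mid S_{-i}^{(\epsilon)})-1|$, now without conditioning on $X$. No guess is better than the optimal one, so $\mathbb Ev_i\ge g_i(\epsilon)$. For $\epsilon\le\epsilon_0$,

$$\frac{{\rm d}}{{\rm d}\epsilon}H(S^{(\epsilon)})=\sum_{i\in A'}\mathbb E\Big[v_i\ln\frac{1+v_i}{1-v_i}\Big]\ge2\sum_{i\in A'}g_i(\epsilon)^2\ge cM.$$

The entropy cannot exceed $M\ln2$, so $M\eta\ge\mathcal U\ge cM\epsilon_0$. This is (4). Either $\eta\sqrt\Delta\ge c/2$ or $\eta^{3/2}\Delta\ge c/2$, and both imply the claim. ∎

### Dissipation and capacity converses

At each $t>0$, set $\hat s_i=1$ if the repair rate of bit $i$ from 0 to 1 exceeds the reverse rate, and $\hat s_i=0$ otherwise. This is a function of $S_{N_i(t)}$. If it is the strictly less likely value, the rate towards the more likely value is at most the reverse rate, so $j_i\le0$. Therefore $b_i\le\Pr(j_i\le0)$.

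Sum (11) over the bits and use (9), (13) and Lemma 3 with $q_0=q_R$:

$$\sigma_X+\theta\frac{{\rm d}}{{\rm d}t}H(S|X)\ge M\Psi_\rho(R)+\beta\big(I(X;S_t)-MR\ln2\big)+cM\Delta^{-2/3}.$$

Let $\bar I$ be the time average of $I(X;S_t)$. Integration and (10) give

$$\frac\Sigma{M\tau}\ge\Psi_\rho(R)+c\,\Delta^{-2/3}+\beta\Big(\frac{\bar I}M-R\ln2\Big)-\frac{(1+\theta)\ln2}\tau .$$

This proves (3). Along a reliable sequence of density $R$, Fano's inequality gives $\bar I/M\to R\ln2$, which completes Theorem 1.

Using (12) and $q_0=q_*$ instead gives

$$\frac{\ln2}\tau\ge(2+\rho)\Big(\frac{\bar I}M-R_*\ln2\Big)+c\,\Delta^{-2/3}.$$

This proves the first inequality in (8).

### Cost of a reversible block

Call a law $\pi$ on $\{0,1\}^m$ *admissible* if $\pi(s^i)\le(1+\rho)\pi(s)$ for all $s,i$. Assign it the repair rates

$$u_i(s)=(1+\rho)\min\{1,\pi(s^i)/\pi(s)\}-1\in[0,\rho].\tag{15}$$

Together with the noise, these form a Metropolis chain that is reversible for $\pi$.

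Suppose the less likely value of bit $i$, given the others, has probability $q$. The two repair rates are then $\rho$ and $((\rho+2)q-1)/(1-q)$, and the net repair flux is $1-2q$. The stationary entropy production rate is therefore

$$\sigma(\pi)=\sum_i\mathbb E_\pi\,\psi\big(\pi(s_i=1\mid s_{-i})\big),\tag{16}$$

where we extend $\psi$ by $\psi(1-q)=\psi(q)$.

On $(q_*,1/2]$, both factors of $\psi$ in (1) are nonnegative, decreasing and convex, and both vanish at $1/2$. Hence $\psi$ is convex on $(q_*,1-q_*)$. The conditional probabilities of a mixture are conditional expectations of those of its components. Jensen's inequality thus shows that $\sigma$ is convex in $\pi$.

### Squeezed error law and inner code

Put $R'=R+C_1m^{-2/3}$, with $C_1$ chosen below. Let $q=q_{R'}$, $x=\ln((1-q)/q)$ and $w=\lceil m^{1/3}\rceil$. All estimates hold uniformly for $R'$ in a fixed small neighbourhood of $R$, so for large $m$ their constants do not depend on $C_1$. Fix an integer $y_0$ with $6/y_0<\min\{x,\ln(1+\rho)-x\}$ throughout that neighbourhood, and take $m$ large enough that $w\ge y_0$. Define

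$$\gamma(y)=e^{-y/w}\times\begin{cases}y^2,&y\ge y_0,\\ y_0^2\,e^{2(y-y_0)/y_0},&y\le y_0.\end{cases}$$

This function is log-concave, since $(\ln\gamma)'=2/\max\{y,y_0\}-1/w$. Let $W_0=\lfloor(m+1)q\rfloor$, a mode of the binomial law ${\rm Bin}(m,q)$. The squeezed law of an error pattern $e$ of Hamming weight $|e|$ is

$$\nu(e)\propto q^{|e|}(1-q)^{m-|e|}\,\gamma(Y),\qquad Y=W_0-|e|.\tag{17}$$

For $w\le Y\le2w$, the binomial probability of the weight is at least half its maximum, because $w^2/m\to0$. These values alone make the normalizing sum at least $cw^3$ times that maximum. Thus $\nu(Y=y)\le Cw^{-3}\gamma(y)$, and summation gives

$$\mathbb E|Y|\le Cw,\qquad\mathbb E\max\{Y-1,y_0\}^{-2}\le\frac C{w^2},\qquad\nu(Y<-w)\le Ce^{-w/y_0}.\tag{18}$$

Let $P_i=\nu(e_i=1\mid e_{-i})$. The log-odds $\ln((1-P_i)/P_i)$ differ from $x$ by at most

$$\frac2{\max\{Y-1,y_0\}}+\frac1w\le\frac3{y_0}.$$

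Hence $\nu$ is admissible, $P_i$ stays in a fixed compact subinterval of $(q_*,1/2)$, and $\mathbb E(P_i-q)^2\le C/w^2$. By symmetry, $\mathbb EP_i=\mathbb E|e|/m=q+O(w/m)$. Taylor expansion of (16) gives

$$\frac{\sigma(\nu)}m\le\psi(q)+C\Big(\frac wm+\frac1{w^2}\Big).\tag{19}$$

Choose a uniformly random binary linear code $\mathcal C$ of length $m$ and dimension

$$k=\Big\lfloor R'm-\frac{(x+1)w+x}{\ln2}\Big\rfloor.$$

Define ${\rm dec}(s)\in\mathcal C$ by subtracting from $s$ a fixed minimum-weight representative of its coset. We call ${\rm dec}(s)$ the *value* of the block and the coset its *syndrome*.

By concavity of $h$, a Hamming ball of radius $W_0+w$ has volume at most $\exp(mh(q)+x(w+1))$. Each nonzero word lies in $\mathcal C$ with probability at most $2^{k-m}$. A given ball therefore contains a nonzero codeword with probability at most $e^{-w}$. By (18), some code has

$$\varepsilon_m:=\nu\big({\rm dec}(e)\ne0\big)\le Ce^{-cw}.\tag{20}$$

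Fix such a code. Choose $C_1$ so that $k/m\ge R+m^{-2/3}$. The right side of (19) is then at most $\Psi_\rho(R)+Cm^{-2/3}$.

### Holding and writing

A block runs in one of two modes. To *write* a codeword $\xi$, it uses the rates (15) for the law $\nu(\cdot\oplus\xi)$. To *hold*, it uses them for

$$\pi(s)=2^{-k}\sum_{\xi\in\mathcal C}\nu(s\oplus\xi).$$

The holding rates depend only on the syndrome, and convexity gives $\sigma(\pi)\le\sigma(\nu)$. Mixing laws preserves bounds on neighbouring probability ratios, so in both modes the repair rates lie in $[c,\rho]$. Call an interval of length $m^5$ a *round*.

**Lemma 4.** *For large $m$ and any initial state, one round of writing $\xi$ brings the block within total variation distance $e^{-m}$ of $\nu(\cdot\oplus\xi)$. One round of holding brings the syndrome within $e^{-m}$ of its law under $\nu$, which is also its law under $\pi$.*

*Proof.* For a function $F$, put $\mathcal E(F)=\sum_i\mathbb E_\nu(F(e^i)-F(e))^2$. We show that ${\rm Var}_\nu F\le Cm^3\mathcal E(F)$.

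Given $|e|=W$, the law is uniform. The Bernoulli–Laplace chain, which exchanges a random one with a random zero, has spectral gap $m/(W(m-W))$ for $0<W<m$ [17]. The conditional variance is therefore at most the expected sum of squared increments over all exchanges. An exchange consists of two flips, and $\nu$ is admissible, so the mean conditional variance is at most $Cm\,\mathcal E(F)$.

Let $p(W)=\nu(|e|=W)$, and let $\bar F(W)$ be the conditional mean. Flipping a uniformly chosen zero maps the uniform law at weight $W$ to that at weight $W+1$. Hence

$$\sum_{W<m}p(W)\big(\bar F(W+1)-\bar F(W)\big)^2\le\mathcal E(F).$$

The sequence $p$ is log-concave, so $p(a)p(b)\le p(W)$ whenever $a\le W<b$. Apply Cauchy–Schwarz to each difference in ${\rm Var}\,\bar F=\sum_{a<b}p(a)p(b)(\bar F(b)-\bar F(a))^2$. This gives ${\rm Var}\,\bar F\le m^3\mathcal E(F)$ and proves the variance bound.

Every total flip rate is at least one, so the writing chain has spectral gap at least $cm^{-3}$. Applying the same bound to functions of the syndrome gives this gap for the syndrome of the holding chain. All stationary probabilities are at least $e^{-Cm}$. After one round, both distances are thus at most $e^{Cm-cm^2}\le e^{-m}$. ∎

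In the stationary holding chain, translation symmetry bounds the expected number of changes of value per unit time by

$$(1+\rho)\sum_i\nu\big({\rm dec}(e^i)\ne{\rm dec}(e)\big)\le(1+\rho)(2+\rho)\,m\,\varepsilon_m.\tag{21}$$

Let $\delta_m$ be $m^5$ times the right side. The probability that a held block changes value during a round depends only on its initial syndrome. Call the syndrome *good* if this probability is at most $\sqrt{\delta_m}$. By Markov's inequality, the other syndromes have stationary probability at most $\sqrt{\delta_m}$.

In each round, the schedule tells each block either to hold or to write. The codeword written is a prescribed function of the current values of certain *source* blocks. These lie within distance three and are holding in that round. We declare a *block fault* in either of two cases:

- A held block ends the round without a good syndrome, or starts with a good syndrome and changes value.
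- The sources of a written block keep constant values, but it ends without the intended value or without a good syndrome.

Say that random faults have *level* $p$ if any specified $n$ locations are all faulty with probability at most $p^n$. Given the past, the held blocks evolve independently. Given also their trajectories, so do the written blocks. By Lemma 4 and successive conditioning, block faults have level

$$p_{\rm b}=2\sqrt{\delta_m}+\varepsilon_m+e^{-m}.\tag{22}$$

### Computation along the chain

A *line machine* of word size $B$ is a line of cells, each holding $B$ bits, with a program fixed in advance. At step $n$, each cell $v\equiv n\pmod3$ may overwrite one prescribed bit of its own by a prescribed function of two prescribed bits in cells $v-1,v,v+1$. All other bits are kept. A fault at $(v,n)$ makes the entire content of cell $v$ after step $n$ arbitrary.

We will simulate such a machine by a lower system, assigning a segment to each cell and a time interval to each step. The *region* of $(v,n)$ consists of the lower locations assigned to cells $v-2,\ldots,v+2$ at steps $n-1$ and $n$. This is a version of the extended rectangles of ref. [18].

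Suppose each region has at most $N$ locations and the lower faults have level $p\le1/N$. Declare $(v,n)$ faulty if its region contains at least $a$ lower faults. The declared faults then have level

$$(Np)^{a/10}.\tag{23}$$

Indeed, in any set of locations, at least one tenth share the same $v\bmod5$ and $n\bmod2$. Their regions are disjoint, and a union bound over $a$ locations in each region gives (23).

Now group the blocks into cells of $J$ consecutive blocks, one of which is a spare. The values of the others form a word of $B_0=(J-1)k$ bits. The cells active at one step have disjoint triples $v-1,v,v+1$, and each uses its own spare $\square$ within its triple.

Copying a block into the spare performs the moves $(\square,\xi)\leftrightarrow(\xi,\square)$ and $(\square,\xi,\xi')\to(\xi',\xi,\square)$. These produce any arrangement of the triple in $O(J^3)$ rounds. To execute an instruction, place the block to be changed and the operand blocks within distance three of the spare. Write the updated value into the spare, treat the old block as the new spare, and restore the arrangement. Pad all steps to a common length of $O(J^3)$ rounds, ending with a round in which every block holds. Initially, give every block a good syndrome.

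If the region of $(v,n)$ has no block fault, all its blocks begin step $n$ with good syndromes. Induction over the rounds shows that every hold and write affecting cell $v$ has its intended effect. By (23) with $a=1$, the chain simulates a line machine with fault level

$$p_0\le(CJ^4p_{\rm b})^{1/10}.\tag{24}$$

### Amplification with little loss of density

**Lemma 5.** *There is an absolute integer $c_0$ with the following property. Let $1\le a\le Q/8$ be integers and $B\ge Q^{c_0+1}$. A line machine of word size $B$ and fault level $p\le B^{-6}$ can simulate, using $Q$ cells per simulated cell, a line machine with*

$$(B-Q^{c_0})(Q-4a)\le B'\le BQ,\qquad p'\le p^{a/20}.$$

*Proof.* Take a Reed–Solomon code of length $Q$ and dimension $Q-4a$ over the field with $2^{\lceil\log_2Q\rceil}$ elements. It corrects $2a$ symbol errors, with encoding and decoding circuits of size polynomial in $Q$ [19]. Let the decoder return the zero codeword when no codeword lies within distance $2a$.

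Call each group of $Q$ cells a *colony*. Each cell sets aside at most $Q^{c_0}$ bits as workspace and divides the rest into field symbols. The symbols at one address in a colony form a *row*. The simulated word is the list of messages decoded from its rows. This gives the bounds on $B'$.

A *guarded update* replaces a row by a codeword computed from the decodings of at most three rows in the same or adjacent colonies. It consists of $2a+1$ passes followed by a vote. A pass copies the input rows into one cell's workspace and evaluates the circuit. It then delivers each output symbol to its cell, into a slot reserved for that pass. It reads no workspace that it has not itself written, and it writes neither to rows nor to the slots of other passes. In the vote, each cell uses only its own bits to replace its symbol by the bitwise majority of its slots. A guarded update takes time and workspace polynomial in $Q$.

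Suppose at most $a$ faults occur in the colonies involved, and the decodings of the input rows stay constant during the passes. Then at least $a+1$ passes are fault-free and deliver the correct codeword. Every cell not hit by a fault therefore obtains its correct symbol.

One simulated step has two phases. First, each active colony carries out its instruction by a guarded update within its triple of colonies. Second, every colony refreshes each of its rows $a+1$ times, by guarded updates that replace the row with its decoded codeword. For a suitable $c_0$, this takes at most $BQ^{c_0}$ steps. We need two observations.

(i) *If a colony suffers at most $a$ faults during a simulated step, each of its rows ends within distance $a$ of a codeword, whatever its initial state.* One refresh of the row is fault-free and leaves an exact codeword. By induction over the later refreshes, the row then differs from this codeword only in cells hit by faults.

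(ii) *If all rows in colonies $v-1,v,v+1$ start within distance $a$ of codewords, and these colonies suffer at most $a$ faults during the step, then simulated cell $v$ is updated correctly.* By induction over the guarded updates, a row that is not being voted on differs from its intended codeword only at initial errors and cells hit by faults. There are at most $2a$ such positions, so every decoding is correct.

Start all rows as codewords, and declare $(v,n)$ faulty if its region contains at least $a$ faults. At any other location, (i) for step $n-1$ and (ii) for step $n$ give the correct update. A region has $N\le10BQ^{c_0+1}\le B^3\le p^{-1/2}$ locations. Equation (23) now gives $p'\le p^{a/20}$. ∎

### Lifetime and dissipation of the complete memory

Choose an integer $z$ with $1-2/z>\alpha$, and put

$$Q_l=(2^lm)^z,\qquad a_l=(2^lm)^{z-1},\qquad J=Q_0^{c_0+1}+1.$$

For large $m$, equations (20), (22) and (24) give $B_0\ge Q_0^{c_0+1}$ and $p_0\le B_0^{-6}$. Apply Lemma 5 repeatedly, with parameters $Q_l,a_l$ at stage $l$. This gives

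$$1-\frac5{2^lm}\le\frac{B_{l+1}}{B_lQ_l}\le1,\qquad p_{l+1}\le p_l^{a_l/20}.$$

The hypotheses persist, because $B_{l+1}\ge Q_l^{c_0+2}/2\ge Q_{l+1}^{c_0+1}$ and $p_{l+1}\le B_l^{-12}\le B_{l+1}^{-6}$.

After $n$ stages, take a single cell running the empty program. The resulting physical schedule is periodic and uses $M=mJ\prod_{l<n}Q_l$ bits. Moreover,

$$\frac{B_n}M\ge\frac km\Big(1-\frac1J\Big)\Big(1-\frac{10}m\Big)\ge R,\qquad\ln\frac1{p_n}\ge\prod_{l<n}\frac{a_l}{20}\ge\Big(\frac M{mJ}\Big)^{1-2/z}.$$

Store $K=\lfloor RM\rfloor$ bits in this cell and let $n\to\infty$ at fixed $m$.

*Reliability.* Let $\tau=\exp(M^\alpha)$, and let $\tau'\ge\tau$ be the first time at which a top-level step ends. Decoding through all stages at time $\tau'$ fails with probability $P_{\rm f}\le(\tau+1)p_n\to0$.

For $t\le\tau'$, let $\omega_t(y|s)$ be the probability that this final decoding returns $y$, given $S_t=s$. This function is determined by the schedule alone. At time $t$, read out a message $y$ maximizing $\omega_t(y|S_t)$. The process $1-\omega_t(X|S_t)$ is a nonnegative martingale with mean $P_{\rm f}$, and the readout is correct while it stays below $1/2$. By Doob's maximal inequality, the probability of an incorrect readout at any time is at most $2P_{\rm f}$.

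*Dissipation.* Symmetric noise transfers no entropy to the environment, so

$$\Sigma=H(S_\tau)-H(S_0)+\int_0^\tau\mathbb E\sum_iu_i(S_t,t)\ln\frac{u_i(S_t,t)}{u_i(S_t^i,t)}\,{\rm d}t.\tag{25}$$

Each block contributes at most $Cm$ in absolute value to the integrand, since its rates lie in $[c,\rho]$. The contribution of a held block is a function of its syndrome. If the block was also held in the preceding round, Lemma 4 bounds its expected contribution by $\sigma(\pi)+Cme^{-m}$, regardless of any earlier faults. After the first round, this applies to all but a fraction $2/J$ of the blocks. Hence

$$\frac\Sigma{M\tau}\le\frac{\sigma(\nu)}m+C\Big(e^{-m}+\frac1J+\frac{m^5}\tau\Big).$$

With (19), this proves (5) for large $M$.

*Time-independent rates.* Let every block hold forever, starting from $\pi$ conditioned on its intended value. Its syndrome is then stationary. By (21), for $\tau\le\exp(cm^{1/3})$ with $c$ small, each block changes value with probability at most $1/(4m)$, independently of the others.

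Encode the message across blocks with an outer code over an alphabet of size $2^k$, of relative distance $1/m$ and rate at least $1-2/m$. Such codes exist by the Gilbert–Varshamov bound. With probability tending to one as $M\to\infty$, fewer than a fraction $1/(2m)$ of the blocks ever change value, so minimum-distance readout is correct throughout. Equation (25) gives $\Sigma/(M\tau)\le\sigma(\nu)/m+(\ln2)/\tau$. This proves (5) for $\tau\ge m^{2/3}$ and completes Theorem 2.

*Capacity.* Replace (17) by independent errors of probability $q_*$. This law is admissible, is invariant under permutations and has a log-concave weight distribution, so Lemma 4 still holds. The reliability argument did not use a positive lower bound on the repair rates. It needs only $\varepsilon_m\le m^{-A}$ for a sufficiently large constant $A=A(z)$, which ensures $p_0\le B_0^{-6}$.

By Hoeffding's inequality, the error weight exceeds $q_*m+\sqrt{Am\ln m}$ with probability at most $m^{-2A}$. The random-code argument with this radius gives $\varepsilon_m\le m^{-A}$ at a dimension $k\ge R_*m-C\sqrt{m\ln m}$. The hierarchy loses only a further $O(1/m)$ in density. Taking $z=5$ and $m=\lfloor\Delta/7\rfloor$ proves the second inequality in (8), and completes Theorem 3.
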